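\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ABH}{\mathrm{ABH}}

\title{On the transfer of false discovery rate control\\ from independent to conformal $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

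\begin{document}
\maketitle

\begin{abstract}
In conformal novelty detection, all $p$-values are computed from one calibration sample and are therefore dependent. False discovery rate (FDR) guarantees known under independence have been recovered for these $p$-values one procedure at a time. This paper shows that they carry over all at once. \emph{Every} procedure that controls the FDR at level $\alpha$ for independent super-uniform $p$-values controls it at level $(\pi^2/6)\,\alpha\log(e/\alpha)$ for conformal $p$-values with iid null scores, whatever the calibration size $n$, the number of tests $m$ and the novelties. Adding $j\geq2$ to each conformal rank brings the bound down to $\alpha(1+1/(j-1))$. Both bounds come from an exact formula for the worst-case FDR, valid for each $n$, which involves the min-Storey functional of the calibration sample. The formula shows that the constant $\pi^2/6$, the logarithm and the rate $1/j$ are sharp, and that no other correction of the same size does better. We also prove that the correction can be dropped precisely when $n\gg m/\alpha$, and we treat procedures requiring uniform nulls, covariate shift and exchangeable scores.
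\end{abstract}

\section{Introduction}

\subsection{Background}

Thirty years of work on the false discovery rate (FDR) \cite{BH} have produced a large stock of procedures whose guarantee is proved for independent $p$-values. They adapt to the null proportion \cite{STS,BKY,BR}, proceed step-down \cite{GBS}, use covariates \cite{LF,IH} or work online \cite{SAFFRON,ADDIS}. In conformal novelty detection \cite{Bates,MR}, the null distribution is unknown and each of $m$ test scores is ranked within the same calibration sample of $n$ null scores. The resulting $p$-values are dependent, so that these proofs no longer apply.

Some guarantees are known to survive. This is the case for the Benjamini-Hochberg (BH) procedure \cite{Bates,MR}, for several of its adaptive versions \cite{Bates,Marandon,Gao}, and for the min-Storey (MS) and interval-min-Storey (IMS) procedures of Gao and Roquain \cite{GR}. Each case needs its own argument and often a modified procedure: MS and IMS, for instance, need new normalizing factors. Other guarantees are lost. The type I error of Fisher's combination test can approach $1/2$ at any nominal level \cite{Bates}. Positive dependence does not explain which guarantees survive, because it is not enough to make Storey's procedure valid \cite{BKY,BR}.

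The side-by-side treatment of the two settings in \cite{GR} thus raises a question. Is the passage from independent to conformal $p$-values a feature of a few procedures, or of the FDR itself? We show that it is a feature of the FDR, and we compute its exact cost.

\subsection{Transfer for super-uniform null $p$-values}

Call a procedure \emph{$\alpha$-valid} if its FDR is at most $\alpha$ whenever the $p$-values are independent and the null ones are super-uniform. Nothing else is assumed: the procedure need not be monotone or symmetric, and the reason for its validity need not be known.

Let $N=n+1$. Given the calibration sample, the null conformal $p$-values are iid, and their CDF $G$ satisfies $G(k/N)=W_k$, where $W_1<\dots<W_n$ are uniform order statistics, $W_0=0$ and $W_N=1$. The law $G$ is super-uniform only with probability $1/N$. We measure its defect by
\begin{equation}\label{eq:ABintro}
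A=\max_{1\leq k\leq N}\frac{W_k}{k/N}\geq 1,\qquad B=\min_{0\leq k<N}\frac{1-W_k}{1-k/N}\leq 1 .
\end{equation}
The quantity $B$ is the min-Storey functional $\pi_0^*$ of \cite{GR}, evaluated at the law of the \emph{null} $p$-values rather than at the mixture.

\paragraph{Contribution 1: exact worst-case FDR}
For every $n$, the supremum of the conformal FDR over all $m$, all $\alpha$-valid procedures and all novelty distributions is \emph{equal} to
\begin{equation}\label{eq:mainintro}
\E\big[1\wedge(\alpha A/B)\big],\qquad\mbox{which is at most}\qquad \frac{\pi^2}{6}\,\alpha\log(e/\alpha)
\end{equation}
(Theorems~\ref{th:shift} and~\ref{th:exact}). The last expression is sharp as $n\to\infty$ and then $\alpha\to0$. When $m\leq\alpha n$, the worst-case excess over $\alpha$ has exact order $\sqrt{\alpha m/n}$, and conformal $p$-values can be treated as independent by all FDR procedures if and only if $n\gg m/\alpha$ (Theorem~\ref{th:size}).

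\paragraph{Contribution 2: an optimal universal correction}
If each $p_i$ is replaced by $1\wedge(p_i+j/N)$, every $\alpha$-valid procedure has conformal FDR at most $C_{j,j}\,\alpha$, for an explicit constant satisfying
\[
1+\frac1{j+1}\leq C_{j,j}\leq 1+\frac1{j-1}.
\]
Running the procedure at level $\alpha/C_{j,j}$ thus gives finite-sample control at level $\alpha$, with no new proof and no Monte Carlo step. Neither the shift in ranks nor the constant depends on $n$, $m$ or $\alpha$. In particular, one calibration sample can serve an online procedure for an unlimited number of tests. No correction that raises the $p$-values by at most $j/N$, even a randomized or data-driven one, achieves a smaller constant (Corollary~\ref{cor:sharp}).

\subsection{Transfer for uniform null $p$-values and other conformal models}

Some procedures need more than super-uniformity, for instance IMS \cite{GR}, AdaPT \cite{LF} and ADDIS \cite{ADDIS}. All of them are valid for exactly uniform nulls.

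\paragraph{Contribution 3: scope of the transfer}
For such procedures we again find the worst-case FDR exactly. It tends to $1$ under the usual random tie-breaking. After jittering within $K$ bins of $w$ ranks, it tends to $\alpha$ if and only if $w\gg\log K$. The transfer also holds under a covariate shift with bounded known weights (Theorem~\ref{th:weighted}). For scores that are only exchangeable, it holds for adaptive BH procedures with a monotone estimator (Theorem~\ref{th:plugin}), but not for all procedures (Proposition~\ref{prop:exch}).

\subsection{Comparison with previous results in the literature}

The closest earlier result is the calibration-conditional construction of Bates et al.\ \cite[Theorem~4]{Bates}, which also applies to any procedure. It replaces $k/N$ by a simultaneous upper confidence bound on $W_k$, so that $G$ becomes super-uniform with probability $1-\delta$ and the FDR is at most $\alpha+\delta$. Such a band has to move the rank $k\leq N/2$ by order at least $\sqrt k$. It gives no useful bound for uncorrected $p$-values or for a bounded shift, where $G$ is almost never super-uniform, and it does not identify the worst case. Splitting the calibration sample into $m$ parts also works for any procedure, but keeps all $p$-values above roughly $m/n$ \cite{MR}. Other general frameworks build particular conformal procedures \cite{Marandon,Huo,Ramdas} or bounds on the false discovery proportion \cite{Gazin,Song}. Under covariate shift, see \cite{JC,Lim} for BH and its modifications.

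Our upper bound relabels a random part of the nulls as alternatives. The underlying non-identifiability of the two-group model is classical \cite{GW}. It is used in \cite[Lemma~B.1]{GR} to limit the \emph{power} of valid adaptive procedures, and we use it here to limit the \emph{error} of all valid procedures. A multiplicative robustness bound in the same spirit was proved for the knockoff filter in \cite{BCS}. The function $\alpha\log(e/\alpha)$ also appears in the FDR-linking theorem \cite{Su}, which concerns BH-compliant procedures with independent nulls. Our constants rely on classical results on the crossing of a line by a Poisson process \cite{Erlang,Takacs}. Related inequalities are used in multiple testing in \cite{KR,Bates}.

\section{Preliminaries}

\subsection{Settings}

We observe $\bp=(p_i)_{i\in[m]}\in[0,1]^m$, and $\cH_0\subset[m]$ is the set of true nulls. A law on $[0,1]$ is identified with its CDF. Let $\cS$ be the class of super-uniform laws, that is, $Q(t)\leq t$ for all $t\in[0,1]$, and let $\cU=\{U(0,1)\}$.
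\begin{itemize}
\item {\it Independent setting with null class $\cP\in\{\cS,\cU\}$}: the $p_i$ are mutually independent, the law of $p_i$ is in $\cP$ for $i\in\cH_0$, and the other laws are arbitrary.
\item {\it Conformal setting}: with $N=n+1\geq 2$,
\begin{equation}\label{eq:conf}
p_i=N^{-1}\Big(1+\sum_{k=1}^n\ind{S_k\geq S_{n+i}}\Big),\qquad i\in[m].
\end{equation}
The calibration scores $S_k$, $k\in[n]$, and the null test scores $S_{n+i}$, $i\in\cH_0$, are iid with a continuous law. They are independent of the novelty scores $(S_{n+i})_{i\notin\cH_0}$, whose joint law is arbitrary.
\item {\it Exchangeable setting}: the $p$-values are given by \eqref{eq:conf}, there are no ties, and the calibration and null test scores are exchangeable given the novelty scores.
\end{itemize}
The second setting is split conformal inference with any pretrained score function \cite{Bates}, and contains the conformal two-group model of \cite{GR}. The third is the one used for FDR control in \cite{Marandon,GR}. It appears only in Theorem~\ref{th:plugin} and Proposition~\ref{prop:exch}.

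\subsection{Valid procedures and FDR}

A procedure is a measurable map $R$ from $[0,1]^m$ to the subsets of $[m]$. It may use fixed side information and independent randomization. We let
\[
\FDP(R(\bp))=\frac{|R(\bp)\cap\cH_0|}{1\vee|R(\bp)|},\qquad \FDR(R(\bp))=\E[\FDP(R(\bp))].
\]
For $\alpha\in(0,1)$, we say that $R$ is \emph{$\alpha$-valid for $\cP$} if $\FDR(R(\bp))\leq\alpha$ for every $\cH_0$ and every distribution of the independent setting with null class $\cP$.

Given an estimator $\hat\pi_0=\hat\pi_0(\bp)$, the adaptive BH procedure $\ABH_\alpha(\hat\pi_0)$ rejects the $\hat k$ smallest $p$-values, where $\hat k=\max\{k\geq0: p_{(k)}\leq\alpha k/(m\hat\pi_0)\}$ and $p_{(0)}=0$.

\section{A bound for all valid procedures}

\subsection{General FDR bound under a misspecified null}

\begin{theorem}\label{th:gen}
Let $R$ be $\alpha$-valid for $\cP$ and let $0<B\leq 1\leq A<\infty$. Assume that the $p_i$ are independent and that, for each $i\in\cH_0$, the law $G_i$ of $p_i$ satisfies
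\begin{equation}\label{eq:sandwich}
B\,Q_i\leq G_i\leq A\,Q_i\quad\mbox{as measures, for some }Q_i\in\cP .
\end{equation}
Then $\FDR(R(\bp))\leq\alpha A/B$.
\end{theorem}

The proof is in Section~\ref{proof:gen}. A change of measure would cost a factor $A^{|\cH_0|}$. The cost is paid only once here because $R$ is valid for \emph{every} null set and the FDP is additive over that set. Tests of the global null, such as Fisher's, have no such structure.

\begin{remark}
The same proof applies to any criterion $\E[\max_r\sum_{i\in\cH_0}c_{r,i}(\bp)]$ with $c_{r,i}\geq0$. This includes the family-wise error rate, the weighted FDR and the expected maximum of the FDP over several rejection sets.
\end{remark}

\subsection{Application to conformal $p$-values}

For super-uniform nulls, condition \eqref{eq:sandwich} can be checked on the CDF alone. For a law $G$, let
\begin{equation}\label{eq:AB}
A(G)=\sup_{0<t\leq1}\frac{G(t)}{t},\qquad B(G)=\inf_{0\leq t<1}\frac{1-G(t)}{1-t}.
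\end{equation}

\begin{corollary}\label{cor:AB}
Let $R$ be $\alpha$-valid for $\cS$. If the $p_i$ are independent and the null ones have a common law $G$ with $A(G)<\infty$ and $B(G)>0$, then \eqref{eq:sandwich} holds with $A=A(G)$ and $B=B(G)$. Hence $\FDR(R(\bp))\leq\alpha A(G)/B(G)$.
\end{corollary}

This is proved in Section~\ref{proof:gen}. In the conformal setting, let $\bar F$ be the survival function of the null scores and $u_k=\bar F(S_k)$. Let $W_1<\dots<W_n$ be the order statistics of the iid uniform variables $u_1,\dots,u_n$, with $W_0=0$ and $W_N=1$. For $i\in\cH_0$, we have $p_i\leq k/N$ if and only if $u_{n+i}<W_k$, almost surely. Therefore, given the calibration and novelty scores, the novelty $p$-values are constants and the null $p$-values are iid, with probability $W_k$ of being at most $k/N$.

A \emph{correction} is a nondecreasing map $h$ on $\{1/N,\dots,1\}$ whose values $h_k=h(k/N)$ satisfy $0<h_1<1$ and $h_N=1$. Put $h_0=0$. The conditional law $G_h$ of a null $h(p_i)$ then has
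\begin{equation}\label{eq:ABh}
A_h:=A(G_h)=\max_{1\leq k\leq N}\frac{W_k}{h_k},\qquad B_h:=B(G_h)=\min_{k\geq0:\,h_k<1}\frac{1-W_k}{1-h_k}.
\end{equation}
Applying Corollary~\ref{cor:AB} conditionally shows that every $R$ which is $\alpha$-valid for $\cS$ satisfies
\begin{equation}\label{eq:cond}
\E\big[\FDP(R(h(\bp)))\mid S_1,\dots,S_n\big]\leq 1\wedge(\alpha A_h/B_h).
\end{equation}

\section{New conformal procedures with FDR control}

\subsection{Shifted $p$-values}

\begin{definition}\label{def:shift}
For integers $a\geq0$ and $0\leq b<n$, the shifted conformal $p$-values are
\[
p_i^{a,b}=1\wedge\frac{Np_i+a}{N+a-b},\qquad i\in[m].
\]
In particular, $p_i^{0,0}=p_i$ and $p_i^{j,j}=1\wedge(p_i+j/N)$.
\end{definition}

The parameter $a$ protects against the fluctuations of the calibration sample near $p=0$, and $b$ against those near $p=1$.

\begin{theorem}\label{th:shift}
In the conformal setting, the following holds for all $n,m\geq1$ and every procedure $R$ that is $\alpha$-valid for $\cS$.
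\begin{itemize}
\item[(i)] Without correction, $\FDR(R(\bp))\leq(\pi^2/6)\,\alpha\log(e/\alpha)$.
\item[(ii)] For $a\geq0$ and $1\leq b<n$, we have $\FDR(R(\bp^{a,b}))\leq C_{a,b}\,\alpha$, where $C_{a,b}$ is given by \eqref{eq:C} below.
\item[(iii)] For $1\leq j<n$ and $\delta\in(0,1)$, the FDR of $R(\bp^{j,j})$ given the calibration sample is at most $(2/\delta)^{2/j}\alpha$ on an event of probability at least $1-\delta$, which depends neither on $m$, nor on $\alpha$, nor on $R$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{proof:shift}.

\begin{remark}[Power]
Lemma~\ref{lem:tail} with unit weights shows that, with probability at least $1-\delta$, we have $p_i^{j,j}\leq(2/\delta)^{1/j}u_{n+i}+(2j+1)/N$ for all $i\in[m]$. Here $u_{n+i}$ is the $p$-value that one would use if the null law were known. A monotone procedure therefore rejects at least what it would reject on these oracle $p$-values after a relative perturbation $O(1/j)$ and an additive one $O(j/n)$, for fixed $\delta$.
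\end{remark}

\subsection{Normalizing factors}

The factor in Theorem~\ref{th:shift} splits into one term for each end of $[0,1]$:
\begin{equation}\label{eq:C}
C_{a,b}=C_a^-C_b^+,\qquad C_a^-=(a+1)\sum_{k>a}\frac1{k^2},\qquad C_b^+=1+\int_0^1\frac{1-F_b(x)}{x^2}\,dx,
\end{equation}
where $F_b(x)=(1-x)\sum_{k=0}^b e^{x(b-k)}(x(k-b))^k/k!$, with $0^0=1$.

\begin{proposition}\label{prop:C}
We have $C_0^-=\pi^2/6$ and $C_1^+=e-1$. For $a\geq0$ and $b\geq2$,
\[
1+\frac1{2a+2}\leq C_a^-\leq1+\frac1{2a+1},\qquad (b+1)\log\frac{b+1}{b}\leq C_b^+\leq b\log\frac{b}{b-1}.
\]
Consequently, for $j\geq2$,
\[
1+\frac{1}{j+1}\leq C_{j,j}\leq\sqrt{\frac{j+1}{j-1}}\leq1+\frac{1}{j-1}.
\]
\end{proposition}

The proof is in Section~\ref{proof:C}. A shift by a single rank already removes the logarithm, with $C_{1,1}=(\pi^2/3-2)(e-1)<2.22$. Moreover, $C_{10,10}<1.11$ and $C_{20,20}<1.052$. The choice $a=0$, $1\ll b\ll n$ only multiplies the $p$-values by $1+o(1)$, and gives the factor $\pi^2/6+o(1)$.

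\subsection{Binned $p$-values}

For procedures that are only known to be valid for uniform nulls, we use the following $p$-values.

\begin{definition}
Let $N=Kw$ for integers $K\geq2$ and $w\geq1$. The binned conformal $p$-values are $p_i^{\rm bin}=(\lceil Kp_i\rceil-\xi_i)/K$, where the $\xi_i$ are iid $U(0,1)$ and independent of the scores.
\end{definition}

They differ from $p_i$ by at most $w/N$, and $w=1$ is the usual random tie-breaking. Divisibility can be obtained by discarding fewer than $w$ calibration scores. Let $\gamma_1,\dots,\gamma_K$ be iid Gamma variables with shape $w$, and let $\Delta_{K,w}=\max_l\gamma_l/\min_l\gamma_l$.

\begin{theorem}\label{th:bin}
In the conformal setting, every procedure $R$ that is $\alpha$-valid for $\cU$ satisfies, for each integer $1\leq s<w$,
\[
\FDR(R(\bp^{\rm bin}))\leq\E[1\wedge(\alpha\Delta_{K,w})]\leq\alpha\,K^{2/s}\frac{w}{w-s}.
\]
The first inequality also holds for $w=1$. When $w\gg\log K$, the choice $s=\lceil\sqrt{2w\log K}\rceil$ gives the bound $\alpha\big(1+O(\sqrt{(\log K)/w})\big)$.
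\end{theorem}

The proof is in Section~\ref{proof:bin}. The role of $B$ is now played by the minimum of the null density, which is the target of the IMS estimator.

\subsection{Covariate shift and exchangeable scores}

Under covariate shift \cite{TBCR}, calibration points come with weights. Assume that the pairs $(S_k,\omega_k)$, $k\in[n]$, are iid, with $S_k$ continuous, $\omega_k\in[0,1]$ and $\E\omega_1>0$. Assume that the null test scores are iid with survival function $\bar F(x)=\E[\omega_1\ind{S_1\geq x}]/\E\omega_1$. The calibration pairs, the null test scores and the novelty scores form three independent families. This covers any bounded likelihood ratio known up to a constant. Let
\[
p_i^{\omega}=1\wedge\frac{j+\sum_{k=1}^n\omega_k\ind{S_k\geq S_{n+i}}}{\sum_{k=1}^n\omega_k},\qquad i\in[m],
\]
with $j/0=+\infty$.

\begin{theorem}\label{th:weighted}
In this model, for all $n,m\geq1$ and $j>2$, every procedure $R$ that is $\alpha$-valid for $\cS$ satisfies $\FDR(R(\bp^\omega))\leq\alpha(j+2)/(j-2)$.
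\end{theorem}

The proof is in Section~\ref{proof:weighted}. We finally consider the exchangeable setting, which allows scores learned from the test sample \cite{Marandon}. Write $\bp^{0,i}$ for $\bp$ with its $i$-th entry set to $0$. The usual sufficient condition \cite{BKY,BR} for $\ABH_\alpha(\hat\pi_0)$ to be $\alpha$-valid is that $\hat\pi_0$ is coordinate-wise nondecreasing and
\begin{equation}\label{eq:plug}
\sum_{i\in\cH_0}\E[1/\hat\pi_0(\bp^{0,i})]\leq m\quad\mbox{throughout the independent setting with null class $\cS$.}
\end{equation}

\begin{theorem}\label{th:plugin}
Let $\hat\pi_0$ be coordinate-wise nondecreasing and satisfy \eqref{eq:plug}. For $1\leq j<n$, let $\hat\pi_0^{(j)}(\bp)=\hat\pi_0\big((1\wedge(p_i+(j+1)/N))_{i\in[m]}\big)$. Then, in the exchangeable setting,
\[
\FDR(\ABH_\alpha(\hat\pi_0^{(j)}))\leq C_{j,j}\,\alpha .
\]
\end{theorem}

The proof is in Section~\ref{proof:plugin}. The shift enters the estimator only, and the step-up rule is applied to the original $p$-values. The result applies for instance to the MS estimator with the normalizing factor of the independent case.

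\section{Optimality}

\subsection{Exact worst-case FDR}

Fix $n$. For a correction $h$, let $\Phi_n^h(\alpha)$ be the supremum of $\FDR(R(h(\bp)))$ over all $m$, all procedures $R$ that are $\alpha$-valid for $\cS$, and all distributions of the conformal setting. Write $\Phi_n^{a,b}$ for the correction of Definition~\ref{def:shift}. Define $\Phi^{\rm bin}_{K,w}(\alpha)$ in the same way from $\bp^{\rm bin}$ and the class $\cU$.

\begin{theorem}\label{th:exact}
For all $n\geq 1$, $\alpha\in(0,1)$, every correction $h$ and every factorization $N=Kw$ with $K\geq2$,
\[
\Phi_n^h(\alpha)=\E[1\wedge(\alpha A_h/B_h)],\qquad \Phi^{\rm bin}_{K,w}(\alpha)=\E[1\wedge(\alpha\Delta_{K,w})].
\]
Both suprema are approached by non-randomized procedures. Moreover, any rule producing $p$-values $p_i'\in[0,h(p_i)]$, possibly at random and from all the data, has a worst-case FDR at least $\Phi_n^h(\alpha)$.
\end{theorem}

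The proof is in Section~\ref{proof:exact}. The extremal procedures estimate the null proportion by a minimum of Storey estimators in the first case, and of interval Storey estimators in the second. Thus the two functionals that determine optimal power in \cite{GR} also determine the largest error.

\begin{corollary}\label{cor:sharp}
The following holds.
\begin{itemize}
\item[(i)] Let $\psi(x)=x\log(e/x)$ for $x\leq1$ and $\psi(x)=1$ otherwise. Then
\[
\lim_{n\to\infty}\Phi_n^{0,0}(\alpha)=\int_0^\infty\psi\Big(\frac{\alpha\rho}{1-e^{-\rho}}\Big)e^{-\rho}\,d\rho,
\]
and this limit is equivalent to $(\pi^2/6)\,\alpha\log(1/\alpha)$ as $\alpha\to0$.
\item[(ii)] For $a\geq0$ and $b\geq1$, we have $\sup_{n>b,\,\alpha}\Phi_n^{a,b}(\alpha)/\alpha=C_{a,b}$. No rule with $p_i'\leq p_i^{a,b}$ satisfies Theorem~\ref{th:shift}~(ii) with a smaller constant.
\item[(iii)] Fix $\alpha$. Along any sequence $(K,w)$, we have $\Phi^{\rm bin}_{K,w}(\alpha)\to\alpha$ if and only if $w/\log K\to\infty$. Also, $\Phi^{\rm bin}_{K,1}(\alpha)\to1$ as $K\to\infty$.
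\end{itemize}
\end{corollary}

The proof is in Section~\ref{proof:sharp}, and Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Null class & $p$-values & FDR bound divided by $\alpha$ & Optimality\\
\midrule
$\cS$ & $p_i$ & $(\pi^2/6)\log(e/\alpha)$ & sharp as $\alpha\to0$\\
$\cS$ & $p_i$, with $m\leq\alpha N$ & $1+4\sqrt{m/(\alpha N)}$ & excess of sharp order\\
$\cS$ & $1\wedge(p_i+j/N)$ & $C_{j,j}=1+1/j+O(1/j^2)$ & best constant\\
$\cU$ & $p_i^{\rm bin}$, with $w\gg\log K$ & $1+O(\sqrt{(\log K)/w})$ & $w\gg\log K$ is necessary\\
\bottomrule
\end{tabular}
\caption{Conformal FDR of an arbitrary $\alpha$-valid procedure.}\label{tab}
\end{table}

\begin{remark}
The logarithm is not confined to artificial procedures. Consider $\ABH_\alpha(\hat\pi_0)$ with $\hat\pi_0=(1+\sum_i\ind{p_i>\lambda})/(m(1-\lambda))$ and $\lambda=n/N$, which is $\alpha$-valid for $\cS$ \cite{BR}. Let a fixed fraction $1-\pi_0\in(0,1)$ of the test scores be novelties lying above all null scores. As $m\to\infty$ and then $n\to\infty$, the empirical CDF of the $p$-values tends to $1-\pi_0+\pi_0t$ on $(0,1]$, and $\hat\pi_0/\pi_0$ tends in law to a standard exponential variable $E$. The FDR thus tends to $\E[\pi_0\wedge(\alpha/E)]$, which is equivalent to $\alpha\log(1/\alpha)$ as $\alpha\to0$. This quantifies the effect of the strict inequality discussed in \cite[Remark~3.1]{GR}.
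\end{remark}

\subsection{When the correction can be dropped}

Let $\Phi_{n,m}(\alpha)$ be defined as $\Phi_n^{0,0}(\alpha)$, but with $m$ fixed.

\begin{theorem}\label{th:size}
For all $n,m$ and $\alpha$, we have $\Phi_{n,m}(\alpha)\leq\alpha+2\sqrt{\alpha m/N}+2m/N$. Conversely, there is a universal constant $c>0$ such that, if $\alpha\leq1/2$ and $m\wedge(\alpha N)\geq1/c$, then
\[
\Phi_{n,m}(\alpha)\geq\alpha+c\,\big(\alpha\wedge\sqrt{\alpha m/N}\big).
\]
Hence, for $\alpha\leq 1/2$ and $m\wedge(\alpha n)\to\infty$, we have $\Phi_{n,m}(\alpha)/\alpha\to1$ if and only if $n\gg m/\alpha$.
\end{theorem}

The proof is in Section~\ref{proof:size}. The boundary $n\asymp m/\alpha$ was found in \cite{MR} for the power of conformal BH. Here it governs the validity of all procedures.

\subsection{Exchangeability is not enough}

\begin{proposition}\label{prop:exch}
Let $j=j_n=o(n)$ be nonnegative integers and let $m=n+1$. There are procedures $R_n$ that are $\alpha_n$-valid for $\cS$ with $\alpha_n\to0$, and distributions of the exchangeable setting, such that $\FDR(R_n(\bp^{j,j}))\to1$.
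\end{proposition}

The proof is in Section~\ref{proof:exch}. Some restriction on the procedure, as in Theorem~\ref{th:plugin}, is therefore needed in that setting.

\section{Discussion}

For split conformal $p$-values, a proof of FDR control under independence is enough. It gives a conformal guarantee for all sample sizes, at a cost that is known exactly and that a shift of a few ranks makes small. Dedicated proofs remain useful when only a few calibration scores lie beyond the rejection threshold, since they can avoid both the shift and the factor, as they do for BH.

Two questions remain open. The first is the worst case over monotone and symmetric procedures, a class that does not contain our extremal examples. The second is to find the largest natural class of procedures for which the transfer holds under exchangeability alone.

\appendix

\section{Proofs of the FDR bounds}

\subsection{Proofs of Theorem~\ref{th:gen} and Corollary~\ref{cor:AB}}\label{proof:gen}

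By \eqref{eq:sandwich}, $Q_i$ has a density $q_i$ with respect to $G_i$, with values in $[1/A,1/B]$. Given $\bp$, draw independent Bernoulli labels $Z_i$, $i\in\cH_0$, with parameters $Bq_i(p_i)\in[B/A,1]$. Then
\begin{equation}\label{eq:label}
\P(p_i\in\cdot\,,Z_i=1)=B\,Q_i(\cdot).
\end{equation}
The pairs $(p_i,Z_i)$, $i\in\cH_0$, and the non-null $p$-values are mutually independent. Hence, given all the labels, the $p$-values are still independent, and $p_i$ has law $Q_i\in\cP$ for each $i$ in $\cH_0'=\{i\in\cH_0:Z_i=1\}$. This is a distribution of the independent setting with null set $\cH_0'$. Using the validity of $R$ given the labels, and then conditioning on $\bp$ and $R(\bp)$ instead, we get
\[
\alpha\geq\E\bigg[\frac{|R(\bp)\cap\cH_0'|}{1\vee|R(\bp)|}\bigg]
=\E\bigg[\frac{\sum_{i\in R(\bp)\cap\cH_0}Bq_i(p_i)}{1\vee|R(\bp)|}\bigg]\geq\frac BA\,\FDR(R(\bp)).
\]
This proves the theorem.

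For the corollary, let $A=A(G)\geq1$, $B=B(G)\leq1$ and
\[
\varphi(x)=\max\{x/A,\ 1-(1-x)/B\},\qquad x\in[0,1].
\]
The function $\varphi$ is continuous and piecewise linear, with $\varphi(0)=0$, $\varphi(1)=1$ and slopes in $[1/A,1/B]$. Thus $Q=\varphi\circ G$ is a CDF and $G/A\leq Q\leq G/B$ as measures. By \eqref{eq:AB}, both $G(t)/A$ and $1-(1-G(t))/B$ are at most $t$, so that $Q\in\cS$. \qed

\subsection{Proof of Theorem~\ref{th:shift}}\label{proof:shift}

Let $h$ be the correction of Definition~\ref{def:shift}. Write $W_k=\Gamma_k/\Gamma_N$, where $\Gamma_k=E_1+\dots+E_k$ and the $E_k$ are iid standard exponential. Put $\Gamma_l'=\Gamma_N-\Gamma_{N-l}$ and
\[
X^{(N)}=\max_{1\leq k<N-b}\frac{\Gamma_k}{k+a},\qquad Y^{(N)}=\max_{b<l<N}\frac{l-b}{\Gamma'_l}.
\]
For $1\leq k<N-b$ we have $h_k=(k+a)/(N+a-b)$ and $1-h_k=(N-k-b)/(N+a-b)$, while $h_k=1$ for larger $k$. With $\sigma=(N+a-b)/\Gamma_N$, \eqref{eq:ABh} therefore reads
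\[
A_h=1\vee(\sigma X^{(N)}),\qquad B_h=1\wedge(\sigma/Y^{(N)}).
\]
Each of the inequalities $\sigma X^{(N)}>1$ and $\sigma/Y^{(N)}<1$ says that $W_k>h_k$ for some $k$. They hold or fail together, so $\sigma$ cancels:
\begin{equation}\label{eq:cancel}
A_h/B_h=1\vee(X^{(N)}Y^{(N)})\leq(1\vee X^{(N)})(1\vee Y^{(N)}).
\end{equation}

The two factors on the right are stochastically smaller than the variables $X_a$ and $Y_b$ of Lemma~\ref{lem:XY}. The first is a nondecreasing function of $(E_1,\dots,E_N)$ and the second a nonincreasing one. By Harris' inequality \cite{EPW}, a nondecreasing and a nonincreasing nonnegative function $f_1,f_2$ of independent variables satisfy $\E[f_1f_2]\leq\E f_1\,\E f_2$. With Lemma~\ref{lem:XY}, this gives
\begin{equation}\label{eq:EAB}
\E[A_h/B_h]\leq\E X_a\,\E Y_b=C_{a,b},
\end{equation}
and (ii) follows from \eqref{eq:cond}.

For (i), take $a=b=0$. Since $1\wedge(\alpha xy)\leq x\,(1\wedge\alpha y)$ for $x\geq1$, the same argument gives
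\[
\E[1\wedge(\alpha A_h/B_h)]\leq\E X_0\,\E[1\wedge(\alpha Y_0)]=\frac{\pi^2}6\int_0^1\Big(1\wedge\frac\alpha x\Big)dx=\frac{\pi^2}6\,\alpha\log(e/\alpha),
\]
because $1/Y_0$ is uniform.

For (iii), take $a=b=j$. By Lemma~\ref{lem:XY}, each factor in \eqref{eq:cancel} exceeds $(2/\delta)^{1/j}$ with probability at most $\delta/2$. We conclude by \eqref{eq:cond}. \qed

\subsection{Proof of Proposition~\ref{prop:C}}\label{proof:C}

The value of $C_0^-$ is immediate. We have $F_1(x)=(1-x)e^x$, and $(1-F_1(x))/x^2$ is the derivative of $(e^x-1)/x$. This gives $C_1^+=e-1$. By convexity of $x^{-2}$, the trapezoid and midpoint rules yield
\[
\frac1{a+1}+\frac1{2(a+1)^2}\leq\sum_{k>a}\frac1{k^2}\leq\frac1{a+1/2},
\]
which are the bounds on $C_a^-$. Let $g(\rho)=(e^\rho-1)/\rho$ and let $E$ be standard exponential. By Lemma~\ref{lem:XY}, $Y_b$ lies stochastically between $g(E/(b+1))$ and $g(E/b)$. Frullani's integral gives $\E g(E/b)=b\log(b/(b-1))$, whence the bounds on $C_b^+$.

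Finally, $C_j^-$ and $C_j^+$ are both at least $1+1/(2j+2)$. Also $C_j^-\leq\sqrt{(j+1)/j}$, and $C_j^+\leq\sqrt{j/(j-1)}$ because $\log x\leq\sqrt x-1/\sqrt x$ for $x\geq1$. Multiplying gives the last claim. \qed

\subsection{Proof of Theorem~\ref{th:bin}}\label{proof:bin}

Given the calibration and novelty scores, the $p_i^{\rm bin}$ are independent. The null ones have density $g_l=K(W_{lw}-W_{(l-1)w})$ on the $l$-th bin $((l-1)/K,l/K]$, and $(g_l)_l$ is distributed as $(K\gamma_l/\sum_k\gamma_k)_l$. Theorem~\ref{th:gen} with $Q_i=U(0,1)$, $A=\max_lg_l$ and $B=\min_lg_l$ gives the first inequality. The second follows from
\[
(\E\Delta_{K,w})^s\leq\sum_{l\neq k}\E[(\gamma_l/\gamma_k)^s]\leq K^2\prod_{r=0}^{s-1}\frac{w+r}{w-s+r}\leq K^2\Big(\frac w{w-s}\Big)^s.
\]
\qed

\subsection{Proof of Theorem~\ref{th:weighted}}\label{proof:weighted}

Let $u_k=\bar F(S_k)$, $M(t)=\sum_{k\leq n}\omega_k\ind{u_k\leq t}$ and $\mu=n\E\omega_1$. By definition of $\bar F$, we have $\E[\omega_1\ind{u_1\leq t}]=t\,\E\omega_1$. Given the calibration pairs and the novelty scores, the null $p$-values are iid. Their law $G$ is that of $H(U)$, where $U$ is uniform and $H(t)=1\wedge((j+M(t))/M(1))$. Define
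\[
X=1\vee\sup_{t\leq1}\frac{\mu t}{j+M(t)},\qquad Y=1\vee\sup_{t<1}\frac{M(1)-M(t)-j}{\mu(1-t)}.
\]
By Lemma~\ref{lem:tail}, applied to the $u_k$ and to the $1-u_k$, both $\P(X>x)$ and $\P(Y>x)$ are at most $2x^{-j}$ for $x>1$. Hence
\[
\E[XY]\leq\tfrac12(\E X^2+\E Y^2)\leq1+\int_1^\infty4x^{1-j}dx=\frac{j+2}{j-2}.
\]
By Corollary~\ref{cor:AB}, it remains to show that $A(G)/B(G)\leq XY$.

If $G\in\cS$, then $A(G)=B(G)=1$. Otherwise $\sigma=M(1)/\mu$ is positive. Take $v<1$ with $G(v)>0$. For $t<G(v)$ we have $H(t)\leq v<1$, and so
\[
v\geq H(t)\geq\frac{t}{\sigma X},\qquad 1-v\leq1-H(t)\leq\frac{Y(1-t)}\sigma .
\]
Letting $t\uparrow G(v)$ gives $G(v)\leq\sigma Xv$ and $1-G(v)\geq(\sigma/Y)(1-v)$. Since $G(v)>v$ for some $v$, we have $\sigma X>1>\sigma/Y$. The two inequalities therefore also hold when $G(v)=0$ or $v=1$. Thus $A(G)\leq\sigma X$ and $B(G)\geq\sigma/Y$. \qed

\subsection{Proof of Theorem~\ref{th:plugin}}\label{proof:plugin}

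We use \cite[Theorem~3.1~(i)]{GR}, see also \cite{Marandon}. It states that, in the exchangeable setting, any coordinate-wise nondecreasing estimator $\tilde\pi_0$ satisfies
\[
\FDR(\ABH_\alpha(\tilde\pi_0))\leq\frac\alpha m\sum_{i\in\cH_0}\E[1/\tilde\pi_0(\tilde\bp^{\,i})],
\]
where $\tilde p^{\,i}_i=0$ and $\tilde p^{\,i}_l=N^{-1}\sum_{k\in[n]\cup\{n+i\}}\ind{S_k\geq S_{n+l}}$ for $l\neq i$. We apply it to $\tilde\pi_0=\hat\pi_0^{(j)}$.

Fix $i\in\cH_0$. The variables $q_l=(N\tilde p^{\,i}_l+1)/(N+1)$, $l\in\cH_0\setminus\{i\}$, are null conformal $p$-values for a calibration sample of size $n+1$. They depend only on the ranks of exchangeable scores without ties, so their joint law is the same as for iid scores. Moreover, $\tilde p^{\,i}_l+(j+1)/N\geq q_l+j/(N+1)$.

Let $G$ be the random law $G_h$ for the shift $(j,j)$ with $n+1$ calibration scores. Given $G$, let $\bx$ have iid entries with law $G$ on $\cH_0$ and zero entries elsewhere. By the above and the monotonicity of $\hat\pi_0$,
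\[
\FDR(\ABH_\alpha(\hat\pi_0^{(j)}))\leq\frac\alpha m\sum_{i\in\cH_0}\E[1/\hat\pi_0(\bx^{0,i})].
\]
Given $G$, attach labels $Z_i$ to $\bx$ as in Section~\ref{proof:gen}. By \eqref{eq:label}, $Z_i$ has conditional mean $B(G)$, and it is conditionally independent of $\bx^{0,i}$. Applying \eqref{eq:plug} given $G$ and the labels, with null set $\{i:Z_i=1\}$, we get
\[
B(G)\sum_{i\in\cH_0}\E[1/\hat\pi_0(\bx^{0,i})\mid G]=\E\Big[\sum_{i\in\cH_0}Z_i/\hat\pi_0(\bx^{0,i})\,\Big|\,G\Big]\leq m.
\]
The FDR is thus at most $\alpha\E[1/B(G)]\leq\alpha\E[A(G)/B(G)]$, and we conclude by \eqref{eq:EAB}. \qed

\section{Proofs of the optimality results}

\subsection{Proof of Theorem~\ref{th:exact}}\label{proof:exact}

The upper bounds are \eqref{eq:cond} and Theorem~\ref{th:bin}. Both lower bounds come from one construction.

\begin{lemma}\label{lem:extremal}
Let $\cI$ and $\cJ$ be finite families of intervals of positive length, both containing $[0,1]$. Assume that $Q(I)\leq|I|$ and $Q(J)\geq|J|$ for all $Q\in\cP$, $I\in\cI$ and $J\in\cJ$. Let $\alpha,\tau\in(0,1)$. There are levels $\alpha_s\to\alpha$ and, for all large $s$, non-randomized procedures $R_s$ on $m_s>s$ hypotheses with the following properties. Each $R_s$ is $\alpha$-valid for $\cP$. If $\cH_0=[s]$ and $p_i\leq\tau$ for all $i>s$, then
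\[
\FDP(R_s(\bp))\geq1\wedge\frac{\alpha_s\hat A}{\hat B+4s^{-1/4}},\qquad\hat A=\max_{I\in\cI}\frac{\hat G(I)}{|I|},\quad\hat B=\min_{J\in\cJ}\frac{\hat G(J)}{|J|},
\]
where $\hat G$ is the empirical measure of $p_1,\dots,p_s$.
\end{lemma}

\begin{proof}
Let $\ell$ be the smallest length in $\cI\cup\cJ$, let $\epsilon=s^{-1/4}$, and put
\[
\alpha_s=\alpha-(|\cI|+|\cJ|)e^{-2s\epsilon^2\ell^2}-\tau^{s\epsilon\ell}.
\]
Take $s$ so large that $\alpha_s>0$ and $s\epsilon\ell\geq1$, and let $m_s=s+\lceil4s/\alpha_s\rceil$. Let $\hat I$ be the first interval of $\cI$, in a fixed order, that attains $\hat A$. Put
\[
L=s\hat G(\hat I)=s|\hat I|\hat A,\qquad v=s|\hat I|(\hat B+3\epsilon),
\]
and let $r$ be the smallest nonnegative integer with $L+r\geq v/\alpha_s$. Since $\hat B\leq1\leq\hat A$, we have $L>0$ and $s+r\leq m_s$. If $p_{s+1},\dots,p_{s+r}$ are all at most $\tau$, the procedure $R_s$ rejects these $r$ hypotheses together with $\{i\leq s:p_i\in\hat I\}$. Otherwise it rejects nothing.

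We check validity in the independent setting, for an arbitrary $\cH_0$. Let $s_0=|\cH_0\cap[s]|$, and let $V(I)$ be the number of $i\in\cH_0\cap[s]$ with $p_i\in I$. By Hoeffding's inequality, outside an event of probability at most $(|\cI|+|\cJ|)e^{-2s\epsilon^2\ell^2}$,
\[
V(I)\leq s_0|I|+s\epsilon\ell\quad(I\in\cI),\qquad V(J)\geq s_0|J|-s\epsilon\ell\quad(J\in\cJ).
\]
As $V(J)\leq s\hat G(J)$, the second set of inequalities gives $s_0\leq s(\hat B+\epsilon)$. The first then gives $V(\hat I)\leq s|\hat I|(\hat B+2\epsilon)$.

Now condition on $p_1,\dots,p_s$, which fixes $r$. If more than $s\epsilon\ell$ of the indices $s+1,\dots,s+r$ are null, then $R_s$ is nonempty with probability at most $\tau^{s\epsilon\ell}$. Otherwise, outside the event above, $R_s$ is empty or contains at most $v$ nulls among $L+r\geq v/\alpha_s$ rejections, so that its FDP is at most $\alpha_s$. Adding the three contributions shows that the FDR is at most $\alpha$.

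Finally, suppose that $\cH_0=[s]$ and $p_i\leq\tau$ for $i>s$. The FDP is then $L/(L+r)$, which equals $1$ if $r=0$. If $r\geq1$, then $L+r<v/\alpha_s+1\leq s|\hat I|(\hat B+4\epsilon)/\alpha_s$, and the claim follows.
\end{proof}

Take $\cH_0=[s]$, uniform null scores and novelty scores larger than $1$. Then $p_i=1/N$ for all $i>s$.

For a correction $h$, let $\cI$ consist of the intervals $[0,h_k]$, $k\in[N]$. Let $\cJ$ consist of $[0,1]$ and the intervals $(h_k,1]$ with $k\geq1$ and $h_k<1$, and let $\tau=h_1$. Apply $R_s$ to $h(\bp)$. By the law of large numbers given the calibration sample, $\hat A\to A_h$ and $\hat B\to B_h>0$ almost surely as $s\to\infty$. Fatou's lemma gives
\[
\liminf_{s\to\infty}\FDR(R_s(h(\bp)))\geq\E[1\wedge(\alpha A_h/B_h)].
\]
Replacing $h(\bp)$ by any smaller vector $\bp'$ can only increase $\hat A$ and decrease $\hat B$, and it preserves $p_i'\leq\tau$ for $i>s$. The FDP bound of the lemma holds pointwise, so the same lower bound holds for $\bp'$.

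For binned $p$-values, let $\cI=\cJ$ consist of $[0,1]$ and the $K$ bins, and let $\tau=1/K$. In the notation of Section~\ref{proof:bin}, $\hat A\to\max_lg_l$ and $\hat B\to\min_lg_l$. We conclude in the same way. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{proof:sharp}

We first show that $(X^{(N)},Y^{(N)})$ of Section~\ref{proof:shift} converges in law to $(X_a,Y_b)$ with independent coordinates. Restrict both maxima to indices at most $k_0$, for a fixed $k_0>b$. For large $N$ the restricted maxima involve disjoint sets of the $E_k$, so they are independent, and their laws do not depend on $N$. The errors due to the restriction are stochastically smaller than the corresponding errors for $X_a$ and $Y_b$, which tend to $0$ as $k_0\to\infty$. This proves the claim. Since $X_aY_b\geq1$, \eqref{eq:cancel} shows that $A_h/B_h$ converges in law to $X_aY_b$.

(i) By Theorem~\ref{th:exact}, $\Phi_n^{0,0}(\alpha)$ tends to $\E[1\wedge(\alpha X_0Y_0)]$. As $1/Y_0$ is uniform, this equals $\E\psi(\alpha X_0)$, which is the stated integral by Lemma~\ref{lem:XY}. By Fatou's lemma, $\liminf_{\alpha\to0}\E\psi(\alpha X_0)/(\alpha\log(1/\alpha))\geq\E X_0=\pi^2/6$. Theorem~\ref{th:shift}~(i) gives the matching upper bound.

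(ii) By monotone convergence, $\Phi_n^{a,b}(\alpha)/\alpha$ increases to $\E[A_h/B_h]$ as $\alpha\downarrow0$. By Fatou's lemma and \eqref{eq:EAB}, this expectation is at most $C_{a,b}$ and tends to it as $n\to\infty$. The second claim follows from the last part of Theorem~\ref{th:exact}.

(iii) Sufficiency is given by Theorem~\ref{th:bin}. For necessity, suppose that $w\leq C\log K$ along a subsequence. We may assume that $w$ is constant or tends to infinity. If $w$ is constant, then $\Delta_{K,w}\geq(\gamma_1/\gamma_2)\vee(\gamma_2/\gamma_1)$, a variable with a fixed law that exceeds $1$ almost surely. If $w\to\infty$, then $K\to\infty$, and we fix $\epsilon>0$ with $C\epsilon^2<1$. Since $\epsilon-\log(1+\epsilon)<\epsilon^2$, Cram\'er's theorem gives $\P(\gamma_1>(1+\epsilon)w)\geq e^{-\epsilon^2w}\geq K^{-C\epsilon^2}$ for large $w$. With probability tending to one, we then have $\max_l\gamma_l>(1+\epsilon)w$ and $\min_l\gamma_l\leq w$. In both cases $\liminf\Phi^{\rm bin}_{K,w}(\alpha)>\alpha$ along the subsequence. Finally, $\Delta_{K,1}\to\infty$ in probability as $K\to\infty$. \qed

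\subsection{Proof of Theorem~\ref{th:size}}\label{proof:size}

\paragraph{Upper bound.} Let $j=1+\lceil\sqrt{\alpha N/m}\rceil\geq2$. Let $\bp'$ be obtained from $\bp$ by replacing by $1$ each \emph{null} $p$-value that is at most $j/N$. Then $\P(\bp'\neq\bp)\leq mj/N$. Given the calibration and novelty scores, the null entries of $\bp'$ are iid with some law $G'$.

If $j\geq n$, then $G'$ is the point mass at $1$, which is super-uniform. If $j<n$, then $G'$ is supported on $\{(j+1)/N,\dots,1\}$ and $G'((k+j)/N)=W_{k+j}-W_j$ for $1\leq k<N-j$. Uniform spacings are exchangeable, so $G'$ has the same distribution as $G_h$ for the shift $(j,j)$. In both cases, Corollary~\ref{cor:AB}, \eqref{eq:EAB} and Proposition~\ref{prop:C} give
\[
\FDR(R(\bp))\leq\FDR(R(\bp'))+\frac{mj}N\leq\alpha+\frac\alpha{j-1}+\frac{mj}N\leq\alpha+2\sqrt{\frac{\alpha m}N}+\frac{2m}N .
\]

\paragraph{Lower bound.} Let $s=\lfloor(m-2)\wedge(\alpha N/4)\rfloor$, which is at least $(m\wedge(\alpha N))/5\geq1$ when $c$ is small enough. Let $k=\lfloor\alpha N/(2s)\rfloor$. Then $k\geq\alpha N/(4s)$, $sk/N\leq\alpha/2$ and $k\leq N/4$. Define $\beta\in[0,\alpha]$ by $(1-\beta)(1-k/N)^s=1-\alpha$. Consider the following procedure.
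\begin{itemize}
\item If $p_{s+2}\leq k/N$, reject each $i\leq s$ with $p_i\leq k/N$, and reject $s+1$ if $p_{s+1}\leq\beta$.
\item Otherwise, reject $s+1$ if $p_{s+1}\leq\alpha$, and nothing else.
\end{itemize}
In the independent setting, given $p_{s+2}$, it rejects some null with probability at most $\alpha$. It is thus $\alpha$-valid for $\cS$.

In the conformal setting, let $s+2$ be the only novelty, with $u_{n+s+2}=u:=(k+\sqrt k)/N$. The FDR is then the probability of rejecting anything. Up to a null set, the first case occurs on the event $\Omega=\{W_k>u\}$. Since $s\sqrt k/N\leq1$,
\[
(1-\beta)(1-u)^s\leq(1-\alpha)(1-\sqrt k/N)^s\leq(1-\alpha)\big(1-s\sqrt k/(2N)\big).
\]
Let $e(t)=|W_{\lfloor tN\rfloor}-t|$. Given the calibration sample, the probability of no rejection is at most $(1-\beta)(1-u)^s+e(\beta)$ on $\Omega$, and at most $1-\alpha+e(\alpha)$ outside $\Omega$. For $t\leq\alpha$, the variance of the beta law gives $\E e(t)\leq\sqrt{\alpha/N}+1/N\leq2\sqrt{\alpha/N}$. Using $\alpha\leq1/2$ and $s\sqrt k/N\geq\frac12\sqrt{\alpha s/N}$, we obtain
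\[
\FDR\geq\alpha+\sqrt{\alpha/N}\,\big(\P(\Omega)\sqrt s/8-4\big).
\]
As $N\geq3k$, we have $(k+3\sqrt k)/(N+3\sqrt k)\geq u$. Hence $\Omega$ contains the intersection of the independent events $\{\Gamma_k>k+3\sqrt k\}$ and $\{\Gamma_N-\Gamma_k\leq N-k\}$. Their probabilities are positive and, by the central limit theorem, bounded away from $0$ uniformly in $k$ and $N-k$. The result follows once $s$ exceeds a universal constant. \qed

\subsection{Proof of Proposition~\ref{prop:exch}}\label{proof:exch}

For $\bx\in[0,1]^m$, let $T=\{i\leq n:x_i<x_m\}$. Let $R_n(\bx)=T$ if
\[
x_m\leq2/3\qquad\mbox{and}\qquad\big||T|+Nx_m-N-j\big|\leq\log n,
\]
and let $R_n(\bx)=\emptyset$ otherwise. For large $n$, a nonempty rejection set has size at least $N/3-\log n\geq n/4$.

In the independent setting, condition on $x_m\leq2/3$ and on the non-null entries. The count $V=|T\cap\cH_0|$ is a sum of independent Bernoulli variables with parameters at most $2/3$. If its mean is $\nu$, its variance is at least $\nu/3$. Rejections occur only if $V$ falls in a fixed interval of length $2\log n$. By the Berry-Esseen inequality, this has probability at most $C(\log n)/\sqrt\nu$. The conditional FDR is therefore at most $(4\nu/n)\wedge(C(\log n)/\sqrt\nu)\leq C'n^{-1/3}\log n$, for universal constants $C,C'$. Hence $R_n$ is $\alpha_n$-valid with $\alpha_n\to0$.

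Now let $\cH_0=[n]$, let $(S_1,\dots,S_{2n})$ be a uniform permutation of $[2n]$, and let $S_{2n+1}=n+1/2$. This is an exchangeable setting. Let $\Lambda$ be the number of calibration scores above the novelty. Then $\Lambda/n\to1/2$ in probability, and exactly $n-\Lambda$ null test scores lie above the novelty. Let $D$ be the number of those that have the same conformal $p$-value as the novelty. The event $\{D\geq d\}$ means that $n+1,\dots,n+d$ are all test scores, so $\P(D\geq d)\leq2^{-d}$.

Take $\bx=\bp^{j,j}$. With probability tending to one, $x_m=(1+\Lambda+j)/N\leq2/3$, $|T|=n-\Lambda-D>0$ and $D\leq\log n$. On this event $|T|+Nx_m-N-j=-D$, so that $R_n(\bx)=T$ and the FDP equals $1$. \qed

\section{Auxiliary results}

Let $\Pi$ be a unit-rate Poisson process with arrival times $\Gamma_1<\Gamma_2<\cdots$. We use Erlang's formula for the waiting time in the M/D/1 queue \cite{Erlang,Takacs}: for $x\in(0,1)$ and integer $b\geq0$,
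\begin{equation}\label{eq:erlang}
\P\Big(\sup_{t\geq0}\{\Pi(t)-t/x\}\leq b\Big)=F_b(x),
\end{equation}
where $F_b$ is defined after \eqref{eq:C}. In particular, $F_0(x)=1-x$.

\begin{lemma}\label{lem:XY}
For integers $a,b\geq0$, let $X_a=\sup_{k\geq1}\Gamma_k/(k+a)$ and $Y_b=\sup_{l>b}(l-b)/\Gamma_l$. Both lie in $[1,\infty)$ almost surely, and for all $\rho>0$,
\[
\P\Big(X_a>\frac\rho{1-e^{-\rho}}\Big)=e^{-(a+1)\rho},\qquad e^{-(b+1)\rho}\leq\P\Big(Y_b>\frac{e^\rho-1}\rho\Big)\leq e^{-b\rho}.
\]
In particular, $\P(X_a>x)\leq x^{-a}$ and $\P(Y_b>x)\leq x^{-b}$ for $x>1$. Moreover, $1/Y_0$ is uniform on $(0,1)$, $\E X_a=C_a^-$, and $\E Y_b=C_b^+$ for $b\geq1$.
\end{lemma}

\begin{proof}
The first claim follows from the law of large numbers.

Let $x=\rho/(1-e^{-\rho})>1$ and $\zeta(t)=t/x-\Pi(t)$. We have $X_a>x$ if and only if $\sup_t\zeta(t)>a+1$. The process $e^{\rho\zeta(t)}$ is a martingale that starts at $1$, has no upward jump and tends to $0$. By optional stopping, $\sup_t\zeta(t)$ is exponential with rate $\rho$. This gives the law of $X_a$, and
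\[
\E X_a=(a+1)\int_0^\infty\frac{\rho\,e^{-(a+1)\rho}}{1-e^{-\rho}}\,d\rho=(a+1)\sum_{k>a}\frac1{k^2}.
\]

Let $y=(e^\rho-1)/\rho>1$ and $\zeta'(t)=\Pi(t)-yt$. We have $Y_b>y$ if and only if $\sup_t\zeta'(t)>b$. The martingale $e^{\rho\zeta'(t)}$ starts at $1$ and tends to $0$. When $\zeta'$ first exceeds $b$, its value lies in $(b,b+1]$. Optional stopping gives the two bounds.

The polynomial tail bounds follow because both $x$ and $y$ are at most $e^\rho$. Finally, \eqref{eq:erlang} gives $\P(Y_b>y)=1-F_b(1/y)$ for $y>1$. This identifies the law of $Y_0$ and, after integration, the value of $\E Y_b$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $(u_k,\omega_k)$ be iid in $[0,1]^2$ with $\E[\omega_1\ind{u_1\leq t}]=t\,\E\omega_1$ for $t\in[0,1]$. Let $M(t)=\sum_{k\leq n}\omega_k\ind{u_k\leq t}$ and $\mu=n\E\omega_1$. For $x>1$ and $j>0$, each of the events
\[
\{\exists t\in[0,1]:M(t)<\mu t/x-j\},\qquad\{\exists t\in[0,1]:M(t)>x\mu t+j\}
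\]
has probability at most $2x^{-j}$.
\end{lemma}

\begin{proof}
Keep $\mu$ fixed and replace the number of terms in $M$ by an independent Poisson variable with mean $n$. This variable has median $n$. The first event is decreasing in the number of terms and the second is increasing. It is therefore enough to prove the bound $x^{-j}$ in the Poisson case.

In that case $M$ has independent increments. By convexity, $e^{\rho\omega}-1\leq\omega(e^\rho-1)$ for $\omega\in[0,1]$ and $\rho\in\mathbb R$. Hence $\exp\{\rho M(t)-\mu t(e^\rho-1)\}$ is a nonnegative supermartingale starting at $1$. On the first event it exceeds $x^j$ for $\rho=-\log x$, because $1-1/x\geq(\log x)/x$. On the second it exceeds $x^j$ for $\rho=\log x$, because $x-1\leq x\log x$. Ville's inequality concludes the proof.
\end{proof}

\end{document}
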